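\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\title{Adaptive Polynomial Filtering for Hermitian Interior Eigenproblems:\\
Sharp Error Bounds and Asymptotically Optimal Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive polynomial filter stores one damped Chebyshev expansion of a step
function, of degree $k$, and truncates it at a degree $\ell$ chosen during the
iteration. For exponent-$m$ Lanczos damping, Xu, Ni, Li and Zhang bounded the error
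at angular distance $\delta$ from the jumps by $O(1/(\ell\delta))$. We show that, for
fixed $m$, the largest error at distance at least $\delta$ has exact order
$(\ell\delta)^{-1}\bigl(1-\ell/k+1/(k\delta)\bigr)^m$, provided that
$\delta\ge1/\ell$ and that $\delta$ is small relative to the separation of the jumps.
We then construct damping factors, depending on $\delta$ and on a range $[L,k]$ of
degrees, whose truncations at all $\ell\in[L,k]$ have error at most
$6\exp(2\sqrt{k\delta}-\kappa\ell\delta)$ whenever $\kappa L\delta\ge1$. Here
\[
\kappa=\frac{\pi/2}{\arccosh R+R\arcsin(1/R)},\qquad R=k/L .
\]
For fixed $R$, no choice of coefficients achieves a larger constant than $\kappa$ in
the limit $L\to\infty$ followed by $\delta\to0$.
\end{abstract}

\noindent\textbf{Key words.} Subspace iteration, Adaptive polynomial filtering,
Lanczos damping, Spectral projector, Interior eigenvalue problems

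\section{Introduction}

Electronic structure calculations and many other large simulations need the part of
the spectrum of a sparse Hermitian matrix that lies in a prescribed window. Given a
Hermitian $A\in\mathbb C^{n\times n}$, scaled so that its spectrum lies in $[-1,1]$,
and numbers $-1<a<b<1$, the task is to find all solutions of
\begin{equation}\label{eq:problem}
Av_j=\lambda_jv_j,\qquad \lambda_j\in[a,b].
\end{equation}

Filtered subspace iteration solves \eqref{eq:problem} by repeatedly applying an
approximate spectral projector. Rational filters, as in FEAST \cite{Polizzi}, require
shifted linear solves. Polynomial filters \cite{Li,Zhou} need only products with $A$.
Jia and Zhang \cite{JZ} analyzed the Chebyshev--Jackson expansion of a step function.
At degree $k$ and angular distance $\delta$ from the jumps, they obtained the error
bound $\pi^6/(2(k+2)^3\delta^4)$; see \cite{JL} for an extension.

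Xu, Ni, Li and Zhang \cite{XNLZ} made the filter adaptive. Their method AdaPolySI
computes one table of $k+1$ coefficients with exponent-$m$ Lanczos damping. Each
iteration uses the initial segment of the table up to some degree $\ell\le k$, so that
one recurrence can test all candidate degrees. Their main theorem, recalled in
\eqref{eq:old}, bounds the pointwise error by $O(1/(\ell\delta))$. This is the same
order as without damping, for every $m$ and every $\ell$.

Much more is known when the degree is fixed in advance. Filters that are flat to high
order at the origin give high algebraic rates \cite{GS,Vandeven}, although Lanczos
factors do not satisfy this hypothesis beyond order two. Filters of increasing order
give root-exponential or geometric rates \cite{Boyd,TT}. Best approximation of a step
function on separated intervals converges geometrically, at a rate found by Fuchs
\cite{Fuchs} and refined by Eremenko and Yuditskii \cite{EY}. For narrow gaps the
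error behaves like $e^{-k\delta}$. This is also the rate associated with
Kaiser--Bessel and related windows \cite{Barnett}, and explicit approximants of step
functions are studied further in \cite{Rule}. These results design a polynomial for
one degree. They do not determine how accurate all the truncations of a single table
can be.

In this paper we sharpen the theorem of \cite{XNLZ} and answer that question. Let $D$
be the smallest angular distance between two jumps. First, for the filter of
\cite{XNLZ} with fixed $m$, the largest error at distance at least $\delta$ from the
jumps is
\[
\asymp\ \frac1{\ell\delta}\Bigl(\frac{k-\ell}{k}+\frac1{k\delta}\Bigr)^m ,
\qquad 1\le\ell\le k,\quad \frac1\ell\le\delta\le\frac{D}{C_m},
\]
with constants depending only on $m$ (Theorem~\ref{thm:order}). The full table thus
converges with order $m+1$, while truncation at a fixed fraction of $k$ reduces the
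order to one. The underlying upper bound is explicit (Theorem~\ref{thm:lanczos}), and
its leading constant cannot be improved when $\ell/k$ tends to a limit below one.

Second, we remove the first-order barrier. Given $\delta$ and a range
$L\le\ell\le k=RL$, we construct one table whose truncations all have error
$e^{-(\kappa(R)-o(1))\ell\delta}$ as $L\delta\to\infty$ with $R$ fixed
(Theorem~\ref{thm:new}), where
\begin{equation}\label{eq:kappa}
\kappa(R)=\frac{\pi/2}{\arccosh R+R\arcsin(1/R)} .
\end{equation}
Third, if $\delta\le D/(24R)$ and $L$ is large, no table of any kind has an exponent
exceeding $(1+24R\delta/D)\kappa(R)$ over the whole range (Theorem~\ref{thm:lower}).
For narrow gaps and high accuracy, adapting by truncation therefore costs exactly the
factor $1/\kappa(R)$ in degree. The case $R=1$ recovers the known exponent
$\kappa=1$. To our knowledge the result is new for every $R>1$.

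Section~\ref{sec:prelim} recalls the iteration and the filter of \cite{XNLZ}.
Section~\ref{sec:main} defines the new damping, proves the error bounds, and applies
them to the spectral projector. Section~\ref{sec:concl} concludes.

We write $\sinc z=(\sin z)/z$, $t_+=\max\{t,0\}$ and
$\widehat F(t)=\int_{\mathbb R}F(\theta)e^{-\ii t\theta}d\theta$. Square roots have
nonnegative real part. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O_m$ hide
positive constants that depend only on $m$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Filtered subspace iteration framework}

Let $\hat V^{(0)}\in\mathbb C^{n\times p}$ have range $\mathcal V^{(0)}$. Iteration
$i$ applies a polynomial $P^{(i)}=\rho^{(i)}(A)$, orthonormalizes, and performs a
Rayleigh--Ritz step. In exact arithmetic and without deflation, the search space
contains $\mathcal V^{(i)}=P^{(i)}\cdots P^{(1)}\mathcal V^{(0)}$. Let
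$[V_p,V_{p,\perp}]$ be a unitary matrix of eigenvectors of $A$, where $V_p$ has $p$
columns. The following estimate is standard; cf.\ \cite[Chapter 5]{Saad}.

\begin{lemma}\label{lem:fsi}
Suppose that $V_p^*\hat V^{(0)}$ is invertible, and put
$Z=V_{p,\perp}^*\hat V^{(0)}(V_p^*\hat V^{(0)})^{-1}$. Let $v$ be a column of $V_p$
with eigenvalue $\lambda$. If $|\rho^{(j)}(\lambda)|\ge1-\varepsilon_j>0$ and
$\|P^{(j)}V_{p,\perp}\|_2\le\varepsilon_j$ for $1\le j\le i$, then
\[
\dist(v,\mathcal V^{(i)})\le\|Z\|_2\prod_{j=1}^i\frac{\varepsilon_j}{1-\varepsilon_j}.
\]
\end{lemma}

\begin{proof}
The vector $v+V_{p,\perp}ZV_p^*v$ lies in $\mathcal V^{(0)}$. Apply
$P^{(i)}\cdots P^{(1)}$ to it and divide by $\prod_j\rho^{(j)}(\lambda)$.
\end{proof}

\subsection{Polynomial filtering}

Put $\alpha=\arccos a$ and $\beta=\arccos b$. Let $g$ be the even $2\pi$-periodic
function that equals $1$ on $(\beta,\alpha)$, $1/2$ at $\alpha$ and $\beta$, and $0$
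elsewhere on $[0,\pi]$. Its cosine coefficients are $c_0=(\alpha-\beta)/\pi$ and
$c_j=2(\sin j\alpha-\sin j\beta)/(\pi j)$. A cosine polynomial $q$ corresponds to the
algebraic polynomial $\rho$ with $\rho(\cos\theta)=q(\theta)$.

Let $X(\theta)$ be the list of the four distances from $\theta\pm\alpha$ and
$\theta\pm\beta$ to $2\pi\mathbb Z$. Define
\[
d(\theta)=\min X(\theta),\qquad
J(\theta)=\sum_{x\in X(\theta),\,x\neq0}\frac1{\sin(x/2)},\qquad
D=\min\{\alpha-\beta,\,2\beta,\,2\pi-2\alpha\}.
\]
Thus $d(\theta)$ is the distance to the nearest jump, and distinct jumps are at least
$D$ apart. We measure the error of a filter $q$ by
\[
\varepsilon(q;\delta)=\sup\{|g(\theta)-q(\theta)|:\ d(\theta)\ge\delta\}.
\]

For $m\ge0$ and $1\le\ell\le k$, the filter of \cite{XNLZ} is
\[
g^m_{\ell,k}(\theta)=\sum_{j=0}^{\ell}c_j\,d^m_{j,k}\cos j\theta,\qquad
d^m_{j,k}=\sinc^m\frac{j\pi}{k+1}.
\]
Theorem 3.4 of \cite{XNLZ} states that, for $m>0$ and $\theta\in[0,\pi]$,
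\begin{equation}\label{eq:old}
|g(\theta)-g^m_{\ell,k}(\theta)|\le
\frac{d^m_{\ell,k}J(\theta)}{\pi(\ell+1)}+\frac{m\,\mathcal C_mJ(\theta)}{k+1}
+\frac{m\pi(\pi-\theta)}{3(k+1)^2},
\end{equation}
where $\mathcal C_m=\int_0^\pi u^{-m-2}(\sin u)^{m-1}(\sin u-u\cos u)\,du$. Our proofs
do not use \eqref{eq:old}.

As in \cite{XNLZ}, we reduce the error to that of the sawtooth
$S(x)=\sum_{j\ge1}\sin(jx)/j$, which equals $(\pi-x)/2$ on $(0,2\pi)$. For damping
factors $\sigma(j)$ with $\sigma(0)=1$, put
\[
E_\ell(x)=S(x)-\sum_{j=1}^{\ell}\sigma(j)\frac{\sin jx}{j}.
\]
This function is odd and $2\pi$-periodic. The formula for $c_j$ gives
\begin{equation}\label{eq:split}
g(\theta)-\sum_{j=0}^\ell c_j\sigma(j)\cos j\theta
=\frac{E_\ell(\theta+\alpha)-E_\ell(\theta-\alpha)-E_\ell(\theta+\beta)+E_\ell(\theta-\beta)}{\pi}.
\end{equation}
Hence the error is at most $\pi^{-1}\sum_{x\in X(\theta)}|E_\ell(x)|$, and it suffices
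to estimate $E_\ell$ on $(0,\pi]$.

\section{FSI with Adaptive Polynomial Filtering}\label{sec:main}

\subsection{Adaptive polynomial filter}

Fix integers $1\le L\le k$ and a transition half-width $0<\delta<\pi$. Let
$\kappa=\kappa(k/L)$ and
\[
\Lambda=\kappa k\delta,\qquad N=\lceil\sqrt\Lambda\,\rceil,\qquad \tau=\Lambda/N,\qquad
r_j=\max\Bigl\{L,\ k\sin\frac{j\pi}{2N}\Bigr\}\quad(1\le j\le N).
\]
We define the damping function
\begin{equation}\label{eq:W}
W(z)=\frac{\sinh\bigl(\tau\sqrt{1-z^2/k^2}\bigr)}{\sqrt{1-z^2/k^2}\,\sinh\tau}\
\prod_{j=1}^{N-1}\frac{\cosh\bigl(\tau\sqrt{1-z^2/r_j^2}\bigr)}{\cosh\tau}
\end{equation}
and the filters
\[
g^W_\ell(\theta)=\sum_{j=0}^\ell c_jW(j)\cos j\theta,\qquad L\le\ell\le k .
\]
Each factor in \eqref{eq:W} is an even function of its square root. Hence $W$ is
entire, even and real on $\mathbb R$, with $W(0)=1$. The table costs $O(kN)$ scalar
operations and can be used in place of the Lanczos table in the recurrences of
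\cite{XNLZ}.

The individual factors are classical. They are the Fourier transforms of the
Kaiser--Bessel window \cite{Barnett} and of the limiting Dolph--Chebyshev window
\cite{vdM}. Multiplying band-limited factors to prescribe decay is also an old device
\cite{Ingham}. The point of \eqref{eq:W} is the distribution of the cutoffs $r_j$,
which has the following properties.

\begin{lemma}\label{lem:r}
For real $0<L\le k$, let $\kappa=\kappa(k/L)$, $r(\varphi)=\max\{L,k\sin\varphi\}$ and
$\langle f\rangle=\frac2\pi\int_0^{\pi/2}f(\varphi)\,d\varphi$. Then
\begin{align}
\langle 1/r\rangle&=\frac1{\kappa k},\quad\text{so that }0<\kappa\le1,\label{eq:ra}\\
\Bigl\langle\sqrt{(1-t^2/r^2)_+}\Bigr\rangle&=1-\frac{\min\{|t|,k\}}k
\qquad(t\in\mathbb R,\ |t|\ge L).\label{eq:rb}
\end{align}
Moreover, for every $w\in\mathbb C$,
\begin{equation}\label{eq:rc}
|\Im w|\le\Re\sqrt{1-w^2}\le1+|\Im w| .
\end{equation}
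\end{lemma}

\begin{proof}
With $R=k/L$ and $\varphi_0=\arcsin(1/R)$, we have
\[
\int_0^{\pi/2}\frac kr\,d\varphi=R\varphi_0+\int_{\varphi_0}^{\pi/2}\frac{d\varphi}{\sin\varphi}
=R\varphi_0+\arccosh R .
\]
This gives \eqref{eq:ra}, and $\kappa\le1$ because $r\le k$.

Both sides of \eqref{eq:rb} vanish for $|t|\ge k$. Let $L\le|t|<k$ and $s=|t|/k$. The
integrand is nonzero only where $r=k\sin\varphi>|t|$. The substitution
$\cos\varphi=\sqrt{1-s^2}\sin\psi$ yields
\[
\int_{\arcsin s}^{\pi/2}\sqrt{1-\frac{s^2}{\sin^2\varphi}}\,d\varphi
=\int_0^{\pi/2}\Bigl(1-\frac{s^2}{\cos^2\psi+s^2\sin^2\psi}\Bigr)d\psi=\frac\pi2(1-s).
\]

Finally, write $w=\sin(u+\ii v)$ with $|u|\le\pi/2$. Then $\Im w=\cos u\sinh v$ and
$\Re\sqrt{1-w^2}=\cos u\cosh v$, which proves \eqref{eq:rc}.
\end{proof}

\subsection{Accuracy of the filter}

Throughout, $\mu=\ell+\frac12$ and
\[
w_x(y)=\frac{e^{(\pi-x)y}}{2\cosh\pi y}=\frac{e^{-xy}}{1+e^{-2\pi y}} .
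\]
For $0<x\le\pi$ we have $w_x(y)\le e^{-x|y|}$, and Euler's beta integral gives
\begin{equation}\label{eq:mass}
\int_{\mathbb R}w_x(y)\,dy=\int_0^\infty\frac{\cosh(\pi-x)y}{\cosh\pi y}\,dy=\frac1{2\sin(x/2)} .
\end{equation}
We begin with an exact formula for the error. It is an instance of the classical
summation by residues that underlies the Abel--Plana formula \cite[Chapter 8]{Olver}.

\begin{lemma}\label{lem:contour}
Let $\ell\ge0$ and $0<x\le\pi$. Let $\sigma$ be even and analytic in a neighborhood of
the strip $|\Re z|\le\mu$, real on $[-\mu,\mu]$, with $\sigma(0)=1$. Suppose that
$|\sigma(z)|\le Ce^{\eta|\Im z|}$ in the strip for some $\eta<x$. Then
\begin{equation}\label{eq:exact}
E_\ell(x)=\Re\Bigl(e^{\ii\mu x}\int_{\mathbb R}\frac{\sigma(\mu+\ii y)}{\mu+\ii y}\,w_x(y)\,dy\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:abs}
|E_\ell(x)|\le\int_0^\infty\frac{|\sigma(\mu+\ii y)|}{|\mu+\ii y|}\,
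\frac{\cosh(\pi-x)y}{\cosh\pi y}\,dy .
\end{equation}
\end{lemma}

\begin{proof}
The odd function $F(z)=\pi\sigma(z)\sin((\pi-x)z)/(z\sin\pi z)$ has residue $\pi-x$ at
$0$ and residue $-\sigma(j)\sin(jx)/j$ at each integer $j$ with $1\le|j|\le\ell$.
These residues sum to $2E_\ell(x)$. Integrate $F$ around the rectangle with corners
$\pm\mu\pm\ii Y$. The horizontal sides contribute $O(e^{(\eta-x)Y})$, and the two
vertical sides contribute equally. Letting $Y\to\infty$ gives
$2\pi E_\ell(x)=\int_{\mathbb R}F(\mu+\ii y)\,dy$. For $z=\mu+\ii y$,
\[
\frac{\sin((\pi-x)z)}{\sin\pi z}=e^{\ii\mu x}w_x(y)+e^{-\ii\mu x}w_x(-y).
\]
Since $\sigma(\bar z)=\overline{\sigma(z)}$, the two resulting integrals are complex
conjugates. This proves \eqref{eq:exact}, and \eqref{eq:abs} follows.
\end{proof}

Let $E^0_j$ denote the undamped remainder, for which $\sigma\equiv1$. Then
\eqref{eq:abs} and \eqref{eq:mass} recover the known bound \cite[Lemma D.1]{MV}
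\begin{equation}\label{eq:undamped}
|E_j^0(x)|\le\min\Bigl\{\frac\pi2,\ \frac1{(2j+1)\sin(x/2)}\Bigr\},\qquad j\ge0,\quad 0<x\le\pi .
\end{equation}
Indeed, the first bound follows from the second if $(j+\frac12)x\ge1$. Otherwise
$S(x)$ and its partial sum both lie in $[0,\pi/2]$.

For Lanczos damping we use the notation
\[
K=k+1,\quad h=\frac\pi K,\quad u=h\mu,\quad \nu=K-\mu,\quad
M=\max\{m,2\},\quad \eta=h\max\{m,\tfrac13\}.
\]

\begin{theorem}\label{thm:lanczos}
Let $m\ge0$, $1\le\ell\le k$ and $\theta\in[0,\pi]$.
\begin{enumerate}
\item[(i)] If $d(\theta)>\eta$, then, with $\Delta_x=2\sin\frac{x-\eta}2$,
\begin{equation}\label{eq:newbound}
|g(\theta)-g^m_{\ell,k}(\theta)|\le\frac1{\pi\mu}\sum_{x\in X(\theta)}\frac1{\Delta_x}
\Bigl(\sinc^2u+\frac{M^2}{K^2\Delta_x^2}\Bigr)^{m/2}.
\end{equation}
\item[(ii)] For every $\theta$,
\[
|g(\theta)-g^m_{\ell,k}(\theta)|\le\min\Bigl\{2,\ \frac{3MJ(\theta)}{\pi(2\ell+1)}\Bigr\}.
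\]
\item[(iii)] If $m\ge1$ and $d(\theta)\ge mh$, then
\[
|g(\theta)-g^m_{\ell,k}(\theta)|\le4\Bigl(\frac{\max\{\sin u,1/2\}}{u}\Bigr)^m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\sinc(hz)$ has no zeros in the strip $|\Re z|<K$. Therefore
$\sigma(z)=\sinc^m(hz)$ has an even analytic branch there that is positive on
$(-K,K)$. It satisfies $|\sigma(z)|\le e^{mh|\Im z|}$, so Lemma~\ref{lem:contour}
applies whenever $x>mh$. In each part we bound $E_\ell(x)$ and then use
\eqref{eq:split}.

(i) Since $0<u<\pi$, the product formula for the sine gives
\begin{equation}\label{eq:prod}
\begin{aligned}
\frac{|\sinc(u+\ii v)|^2}{\sinc^2u}
&=\prod_{j\ge1}\Bigl(1+\frac{v^2}{(j\pi-u)^2}\Bigr)\Bigl(1+\frac{v^2}{(j\pi+u)^2}\Bigr)\\
&\le\Bigl(1+\frac{v^2}{(\pi-u)^2}\Bigr)\frac{\sinh^2v}{v^2}.
\end{aligned}
\end{equation}
Here we used $j\pi-u\ge(j-1)\pi$ for $j\ge2$ and $j\pi+u\ge j\pi$. Comparing Taylor
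coefficients yields Lin's inequality \cite{Lin},
\[
\frac{\sinh v}v\le\tfrac14\bigl(\cosh v+3\cosh(v/3)\bigr)=\cosh^3(v/3).
\]
Also $\cosh^\lambda t\le\cosh\lambda t$ for $\lambda\ge1$, by convexity of
$\log\cosh$. Hence $(\sinh(hy)/(hy))^m\le\cosh\eta y$. Together with
$\sin u\le4u(\pi-u)/\pi^2$, this turns \eqref{eq:prod} into
\[
|\sigma(\mu+\ii y)|\le\Bigl(\sinc^2u+\frac{16y^2}{\pi^2K^2}\Bigr)^{m/2}\cosh\eta y .
\]

Let $\eta<x\le\pi$, $x'=x-\eta$ and $\Delta=\Delta_x$. By \eqref{eq:mass}, the function
$f(y)=\Delta\cosh((\pi-x')y)/\cosh\pi y$ is a probability density on $(0,\infty)$. We
have $\cosh(\eta y)\cosh((\pi-x)y)\le\cosh((\pi-x')y)$. Thus \eqref{eq:abs}, Jensen's
inequality and Minkowski's inequality in $L^{M/2}(f\,dy)$ give
\[
|E_\ell(x)|\le\frac1{\mu\Delta}
\Bigl(\sinc^2u+\frac{16}{\pi^2K^2}\Bigl(\int_0^\infty y^Mf\,dy\Bigr)^{2/M}\Bigr)^{m/2}.
\]
Now $f(y)\le\Delta(e^{-x'y}+e^{-(2\pi-x')y})$ and
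$\sum_{j\in\mathbb Z}(x'+2\pi j)^{-2}=\Delta^{-2}$. Consequently
\[
\int_0^\infty y^Mf\,dy\le\Delta\,\Gamma(M+1)\bigl(x'^{-2}+(2\pi-x')^{-2}\bigr)^{(M+1)/2}
\le\Gamma(M+1)\Delta^{-M}.
\]
The function $\log\Gamma(M+1)-M\log(M/\sqrt2)$ vanishes at $M=2$. For $M\ge2$ its
derivative is at most $\log(1+1/M)-1+\log\sqrt2<0$. So
$\Gamma(M+1)^{2/M}\le M^2/2$, and since $8<\pi^2$ we obtain
\begin{equation}\label{eq:Ei}
|E_\ell(x)|\le\frac1{\mu\Delta}\Bigl(\sinc^2u+\frac{M^2}{K^2\Delta^2}\Bigr)^{m/2}.
\end{equation}

(ii) Following \cite{XNLZ}, summation by parts expresses $E_\ell$ as the convex
combination
\[
E_\ell=\sum_{j=0}^{\ell-1}\bigl(\sigma(j)-\sigma(j+1)\bigr)E^0_j+\sigma(\ell)E^0_\ell .
\]
By \eqref{eq:undamped}, $|E_\ell|\le\pi/2$. Bernoulli's inequality gives
$1-\sigma(j)\le1-\sinc^M(jh)\le Mj^2h^2/6$. Using \eqref{eq:undamped} again and summing
by parts, we find
\begin{equation}\label{eq:Eii}
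|E_\ell(x)|\sin\frac x2\le\frac1{2\ell+1}+\sum_{j=1}^\ell\frac{2(1-\sigma(j))}{4j^2-1}
\le\frac1{2\ell+1}+\frac{M\ell h^2}9\le\frac{3M}{2\ell+1}.
\end{equation}
The last step uses $\ell(2\ell+1)h^2\le2\pi^2$ and $M\ge2$.

(iii) Let $s=\max\{\sin u,1/2\}$. For $v\ge0$ and $t=e^{-2v}\in(0,1]$, convexity in
$t$ shows that
\[
|\sin(u+\ii v)|^2e^{-2v}=t\sin^2u+\tfrac14(1-t)^2\le s^2 .
\]
For $x>mh$ and $m\ge1$, \eqref{eq:abs} therefore gives
\[
|E_\ell(x)|\le2(s/h)^m\int_0^\infty(\mu^2+y^2)^{-(m+1)/2}\,dy\le\pi(s/u)^m .
\]
The case $x=mh$ follows by continuity.
\end{proof}

\begin{remark}\label{rem:compare}
Fix $m>0$ and $\theta\ne\alpha,\beta$, and let $\ell\to\infty$ with $\ell/k\to t<1$.
Then \eqref{eq:newbound} is asymptotic to one half of the first term of
\eqref{eq:old}, and the other two terms have no counterpart. For $\ell=k$ we have
$\sinc u\le1/(2k+1)$, so \eqref{eq:newbound} is $O(k^{-m-1})$, whereas \eqref{eq:old}
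is of order $k^{-1}$. For $m>2$ this also exceeds the order of the Jackson bound of
\cite{JZ}. Within distance $\eta$ of a jump we use (ii), which for fixed $m$ and small
$\ell d(\theta)$ gives only a bounded error.

Part (iii) allows $m$ to grow. If $k\ge2$ and $m=K\delta/\pi\ge1$, then $\ell=k$ gives
$u\ge5\pi/6$, and hence
\begin{equation}\label{eq:tuned}
\varepsilon(g^m_{k,k};\delta)\le4(5\pi/3)^{-K\delta/\pi}\le4e^{-K\delta/2}.
\end{equation}
\end{remark}

We next show that these estimates are sharp for fixed $m$. Put
\[
\Phi(\delta)=\frac1{\ell\delta}\Bigl(\frac{k-\ell}k+\frac1{k\delta}\Bigr)^m .
\]

\begin{theorem}\label{thm:order}
Let $m\ge0$.
\begin{enumerate}
\item[(i)] There is a constant $C_m$, depending only on $m$, such that for all
$1\le\ell\le k$,
\[
\varepsilon(g^m_{\ell,k};\delta)\le C_m\Phi(\delta)\quad(\delta>0),\qquad
\varepsilon(g^m_{\ell,k};\delta)\ge\frac{\Phi(\delta)}{C_m}
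\quad\Bigl(\frac1\ell\le\delta\le\frac D{C_m}\Bigr).
\]
\item[(ii)] Let $0<\theta<\beta$, with $\theta,\alpha,\beta,\pi$ linearly independent
over $\mathbb Q$. Let $k=k(\ell)$ satisfy $\ell/k\to t<1$ as $\ell\to\infty$. Then the
ratio of the left side of \eqref{eq:newbound} to its right side has upper limit $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $\sinc u\asymp\nu/K$ and $\nu=k-\ell+\frac12$. Hence
\begin{equation}\label{eq:Phi}
\Phi(x)\asymp\frac1{\mu x}\Bigl(\frac\nu K+\frac1{Kx}\Bigr)^m
\asymp\frac{\sigma(\mu)}{\mu x}\Bigl(1+\frac1{\nu x}\Bigr)^m,\qquad 0<x\le\pi .
\end{equation}
If $x\ge2\eta$, then $\Delta_x\ge x/\pi$ and we apply \eqref{eq:Ei}. If $x<2\eta$,
then $1/(Kx)\gtrsim1$ and we apply \eqref{eq:Eii}. In both cases
\begin{equation}\label{eq:EPhi}
|E_\ell(x)|\lesssim\Phi(x).
\end{equation}
Since $\Phi$ decreases, the upper bound follows.

For the lower bound we expand \eqref{eq:exact}. On the line $z=\mu+\ii y$, write
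\[
\frac{\sigma(z)}z=\frac{\sigma(\mu)}\mu\Bigl(1-\frac{\ii y}\nu\Bigr)^m e^{\Omega(z)-\Omega(\mu)},
\qquad \Omega(z)=m\log\frac{\sinc(hz)}{1-z/K}-\log z .
\]
The function $\cot w-1/w+1/(\pi-w)$ is bounded on the strip $0\le\Re w\le\pi$, because
its singularities there are removable and it is bounded as $|\Im w|\to\infty$. Since
$h\le\pi/\mu$, it follows that $|\Omega'(z)|\le B/\mu$ on the line, for a constant
$B\ge1+m\pi$ depending only on $m$.

Suppose that $2B/\mu\le x\le\pi$. Then $x>mh$, and
$|e^{\Omega(z)-\Omega(\mu)}-1|\le(B|y|/\mu)e^{x|y|/2}$. After factoring out
$\sigma(\mu)/\mu$, replacing this exponential by $1$ changes the integral in
\eqref{eq:exact} by at most
\[
\frac B\mu\int_{\mathbb R}|y|\Bigl(1+\frac{|y|}\nu\Bigr)^me^{-x|y|/2}\,dy
\lesssim\frac1{\mu x^2}\Bigl(1+\frac1{\nu x}\Bigr)^m .
\]
Next, $|w_x(y)-e^{-xy}\mathbf 1_{y>0}|\le e^{-\pi|y|}$ and $\nu\ge\frac12$. So
replacing $w_x(y)$ by $e^{-xy}\mathbf 1_{y>0}$ causes a further change of $O_m(1)$.
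We arrive at
\begin{equation}\label{eq:asym}
E_\ell(x)=\frac{\sigma(\mu)}{\mu x}\Bigl(1+\frac1{\nu x}\Bigr)^m
\Bigl[\Re\bigl(e^{\ii\mu x}H(\nu x)\bigr)+O_m\Bigl(x+\frac1{\mu x}\Bigr)\Bigr],
\end{equation}
where
\[
H(\xi)=(1+\xi)^{-m}\int_0^\infty(\xi-\ii s)^me^{-s}\,ds .
\]
The function $H$ is real analytic on $(0,\infty)$, with $H(0+)=(-\ii)^m\Gamma(m+1)$
and $H(\infty)=1$. It is therefore uniformly continuous as a function of $\log\xi$,
and it vanishes on no interval. Thus $\max_{[\xi,2\xi]}|H|$ is positive and continuous
in $\xi$, with positive limits at $0$ and $\infty$. Its infimum $\chi$ is positive.

Let $T\ge2B+2\pi$, and suppose that $T/\mu\le\delta'\le1/T$. Choose
$x_0\in[\delta',2\delta']$ with $|H(\nu x_0)|\ge\chi$. Then choose
$x\in[x_0,x_0+2\pi/\mu]$ such that $e^{\ii\mu x}H(\nu x_0)$ is real and positive. We
have
\[
x\le3\delta',\qquad 1\le x/x_0\le1+2\pi/T,\qquad x+1/(\mu x)\le4/T .
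\]
Fix $T$, depending only on $m$, so large that the bracket in \eqref{eq:asym} is then
at least $\chi/2$. By \eqref{eq:Phi}, $|E_\ell(x)|\gtrsim\Phi(\delta')$.

Now let $1/\ell\le\delta\le D/C_m$ and take $\delta'=T\delta$. If $C_m$ is large, the
preceding paragraph provides $x\in[\delta,D/2]$ with
$|E_\ell(x)|\gtrsim\Phi(\delta)$. At $\theta=\beta+x$ we have $d(\theta)=x$, and the
other three members of $X(\theta)$ are at least $D/2$. By \eqref{eq:EPhi}, their
contribution to \eqref{eq:split} is
$\lesssim\Phi(D/2)\le(2\delta/D)\Phi(\delta)\le2\Phi(\delta)/C_m$. Enlarging $C_m$
proves the lower bound.

(ii) For fixed $y$, the ratio $\sigma(\mu+\ii y)/\sigma(\mu)$ tends to $1$. By
\eqref{eq:prod} its modulus is at most $(1+2|y|)^me^{mh|y|}$. Dominated convergence in
\eqref{eq:exact} gives, for fixed $x\in(0,\pi]$,
\[
E_\ell(x)=\frac{\sigma(\mu)}{2\mu}\Bigl(\frac{\cos\mu x}{\sin(x/2)}+o(1)\Bigr).
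\]
The main term is odd and $2\pi$-periodic, so this holds for every fixed
$x\notin2\pi\mathbb Z$. By Kronecker's theorem,
$(\mu\theta,\mu\alpha,\mu\beta)\to(0,0,\pi)$ modulo $2\pi$ along a subsequence. Since
$0<\theta<\beta<\alpha<\pi$, all four terms of \eqref{eq:split} are then positive, and
the error is $(1+o(1))\sigma(\mu)J(\theta)/(2\pi\mu)$. The right side of
\eqref{eq:newbound} has the same asymptotic value.
\end{proof}

Thus, for fixed $m$, no improvement in the analysis can give more than first order
when $\ell/k$ stays away from $1$. The damping \eqref{eq:W} is exponentially accurate
over the whole range of degrees.

\begin{theorem}\label{thm:new}
Let $1\le L\le k$, $\kappa=\kappa(k/L)$ and $0<\delta<\pi$, and suppose that
$\kappa L\delta\ge1$. Then
\begin{equation}\label{eq:expbound}
\varepsilon(g^W_\ell;\delta)\le6\exp\bigl(2\sqrt{k\delta}-\kappa\ell\delta\bigr)
\qquad\text{for every }L\le\ell\le k .
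\end{equation}
\end{theorem}

\begin{proof}
Since $\Lambda\ge1$, we have $\frac12\le\tau\le\sqrt\Lambda$ and $N-1<\sqrt\Lambda$.
In the notation of Lemma~\ref{lem:r}, $r_j=r(j\pi/(2N))$ and $r_N=k$. The function
$1/r$ is nonincreasing, so \eqref{eq:ra} gives
\[
\tau\sum_{j=1}^N\frac1{r_j}\le\tau N\langle1/r\rangle=\delta .
\]
Both $|\cosh\zeta|$ and $|\sinh\zeta/\zeta|$ are at most $e^{|\Re\zeta|}$. By
\eqref{eq:rc}, therefore, $|W(z)|\le Ce^{\delta|\Im z|}$ on $\mathbb C$ for some $C$.
Take $\sigma=W$ and $\delta<x\le\pi$. Then \eqref{eq:abs} shows that
$|E_{\ell'}(x)|\le2C/((\ell'+\frac12)(x-\delta))$, which tends to $0$ as
$\ell'\to\infty$. Consequently
\begin{equation}\label{eq:tail}
E_\ell(x)=\sum_{j>\ell}W(j)\frac{\sin jx}j,\qquad \delta<x\le\pi .
\end{equation}

Let $t\ge L$. The function $\sqrt{(1-t^2/r(\varphi)^2)_+}$ is nonnegative and
nondecreasing in $\varphi$. Hence \eqref{eq:rb} gives
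\[
\sum_{j=1}^{N-1}\sqrt{(1-t^2/r_j^2)_+}\le N\Bigl(1-\frac{\min\{t,k\}}k\Bigr).
\]
Using $\cosh\tau\ge e^\tau/2$ and $\tau N=\kappa k\delta$, we find
\[
\prod_{j=1}^{N-1}\frac{|\cosh(\tau\sqrt{1-t^2/r_j^2})|}{\cosh\tau}
\le Q\,e^{-\kappa\delta\min\{t,k\}},\qquad
Q:=2^{N-1}e^\tau\le(2e)^{\sqrt\Lambda}\le e^{2\sqrt{k\delta}} .
\]
The remaining factor of $W(t)$ has modulus at most $1$ for $t\le k$. For $t>k$ its
modulus is at most $2k/\sqrt{t^2-k^2}$, because $\sinh\tau\ge\frac12$. Therefore
\[
\sum_{j>\ell}\frac{|W(j)|}j
\le\frac{Qe^{-\kappa\delta\ell}}{\kappa\delta L}
+Qe^{-\kappa\delta k}\int_k^\infty\frac{2k\,dt}{t\sqrt{t^2-k^2}}
\le(1+\pi)Qe^{-\kappa\delta\ell}.
\]
By \eqref{eq:tail} and continuity, this bounds $|E_\ell|$ on $[\delta,\pi]$. Since
$4(1+\pi)/\pi<6$, the result follows from \eqref{eq:split}.
\end{proof}

The next theorem shows that the exponent in \eqref{eq:expbound} is optimal for narrow
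gaps. It applies to arbitrary coefficients, not only to damped Chebyshev coefficients,
and it places no restriction on the size of the filters near the jumps. The comparison
with a harmonic function on a slit plane is a standard technique in the study of
functions of exponential type \cite{Koosis}.

\begin{theorem}\label{thm:lower}
Let $R\ge1$, $0<\delta\le D/(24R)$ and
\[
\kappa'>\Bigl(1+\frac{24R\delta}D\Bigr)\kappa(R).
\]
There is $L_0=L_0(R,\delta,\kappa',\alpha,\beta)$ with the following property. For all
integers $L\ge L_0$ and $k\ge RL$, and all real $a_0,\dots,a_k$, the partial sums
$q_\ell(\theta)=\sum_{j=0}^\ell a_j\cos j\theta$ satisfy
\[
\varepsilon(q_\ell;\delta)>e^{-\kappa'\ell\delta}\qquad\text{for some }\ell\in[L,k].
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(R)$ and $\omega=24R\delta/D\le1$. Decreasing $k$ or $\kappa'$
strengthens the conclusion, and $(1+\omega)\kappa\le2$. We may therefore assume that
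$k=\lceil RL\rceil$ and $\kappa'\le6/e$. Suppose that
$\varepsilon(q_\ell;\delta)\le e^{-\kappa'\ell\delta}$ for all $\ell\in[L,k]$. We derive
a contradiction for large $L$. The notation $Y\preceq Y'$ means $Y\le CL^CY'$, where
$C$ depends only on $R,\delta,\kappa',\alpha,\beta$.

\emph{Step 1: a polynomial concentrated near the jumps.} Since $d(0)=\beta>\delta$,
\[
|a_j|=|q_j(0)-q_{j-1}(0)|\le2e^{-\kappa'(j-1)\delta},\qquad L<j\le k .
\]
Put $f_0(\theta)=q_k(\theta+1/L)-q_k(\theta)$ and $\delta_1=\delta+1/L$. We take $L$ so
large that $\delta_1\le D/4$. If $d(\theta)\ge\delta_1$, then
$|f_0(\theta)|\le2e^{-\kappa'k\delta}$. With $j_0=\lceil2\delta L\rceil$, telescoping
across the jump at $\beta$ gives
\[
\sum_{j=0}^{j_0-1}f_0(\beta-\delta+j/L)=q_k(\beta-\delta+j_0/L)-q_k(\beta-\delta)
\ge1-2e^{-\kappa'k\delta}\ge\tfrac12 .
\]
Thus $\max|f_0|\ge1/(2j_0)$. For large $L$, this maximum must be attained at a point
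$\zeta+\theta_0$, where $\zeta$ is a jump of $g$ and $|\theta_0|\le\delta_1$. Define
\[
f(\theta)=\frac{f_0(\zeta+\theta)}{f_0(\zeta+\theta_0)}=\sum_{|j|\le k}b_je^{\ii j\theta}.
\]
Then $|f|\le1$, $f(\theta_0)=1$, and
\begin{equation}\label{eq:f}
|f(\theta)|\preceq e^{-\kappa'RL\delta}\quad(\delta_1\le|\theta|\le D/2),\qquad
|b_j|\preceq e^{-\kappa'\delta|j|}\quad(|j|>L).
\end{equation}

\emph{Step 2: removing the other jumps.} Let
$\nu_0=\lfloor\omega LD/(4e)\rfloor=\lfloor6RL\delta/e\rfloor$, which is at least $2$
for large $L$. Put
\[
\phi(\theta)=\sinc^{\nu_0}\frac{\omega L(\theta-\theta_0)}{\nu_0},\qquad F=f\phi .
\]
The transform $\widehat\phi$ is continuous and vanishes for $|t|\ge\omega L$, and
$|\widehat\phi|\le\|\phi\|_1\le\pi\nu_0/(\omega L)\le D$. If $|\theta|\ge D/2$, then
$|\theta-\theta_0|\ge D/4$, and so
\[
|\phi(\theta)|\le e^{-\nu_0}\Bigl(\frac D{4|\theta-\theta_0|}\Bigr)^2 .
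\]
Since $\kappa'\le6/e$, this and \eqref{eq:f} imply
\begin{equation}\label{eq:Ftail}
\int_{|\theta|\ge\delta_1}|F(\theta)|\,d\theta\preceq e^{-\kappa'RL\delta}.
\end{equation}
The function $\widehat F(t)=\sum_jb_j\widehat\phi(t-j)$ vanishes for $|t|\ge k+L$. As
$F(\theta_0)=1$, Fourier inversion gives
\begin{equation}\label{eq:Flarge}
\sup_{t\in\mathbb R}|\widehat F(t)|\ge\frac\pi{k+L}.
\end{equation}

\emph{Step 3: an entire function.} Set
\[
L_1=(1+\omega)L,\qquad k_1=RL_1,\qquad \kappa''=\frac{\kappa'}{1+\omega}>\kappa,\qquad
G(z)=\int_{-\delta_1}^{\delta_1}F(\theta)e^{-\ii z\theta}\,d\theta .
\]
Then $|G(z)|\le2\delta_1e^{\delta_1|\Im z|}$. For real $t$ with $|t|\ge L_1$, the only
indices that contribute to $\widehat F(t)$ satisfy
$|j|>|t|-\omega L\ge|t|/(1+\omega)\ge L$. By \eqref{eq:f},
$|\widehat F(t)|\preceq e^{-\kappa''\delta|t|}$. By \eqref{eq:Ftail},
$|G-\widehat F|\preceq e^{-\kappa''\delta k_1}$ on $\mathbb R$. Hence
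\begin{equation}\label{eq:Gsmall}
|G(t)|\preceq e^{-\kappa''\delta\min\{|t|,k_1\}}\qquad(t\in\mathbb R,\ |t|\ge L_1).
\end{equation}

\emph{Step 4: the maximum principle.} Apply Lemma~\ref{lem:r} to the pair
$(L_1,k_1)$, whose ratio is $R$, and define
\[
U(z)=k_1\bigl\langle\Re\sqrt{1-z^2/r^2}-1\bigr\rangle .
\]
This function is continuous on $\mathbb C$. It is harmonic on the slit plane
$\mathcal D=\mathbb C\setminus\{t\in\mathbb R:|t|\ge L_1\}$, and $U\le0$ on
$\mathbb R$. By \eqref{eq:rb}, $U(t)=-\min\{|t|,k_1\}$ on the slits. By \eqref{eq:ra}
and \eqref{eq:rc}, $U(z)\ge|\Im z|/\kappa-k_1$ everywhere.

It follows that $\Psi=\log|G|-\kappa\delta_1U$ is subharmonic and bounded above on
$\mathcal D$. Let $\gamma=(\kappa''-\kappa)\delta/2>0$. For large $L$,
\eqref{eq:Gsmall} shows that on the slits
\[
\Psi(t)\le O(\log L)-(\kappa''\delta-\kappa\delta_1)\min\{|t|,k_1\}\le O(\log L)-\gamma L .
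\]
We now use the extended maximum principle \cite[Theorem 3.6.9]{Ransford}: if a
subharmonic function is bounded above on a domain with nonpolar boundary, then an
upper bound for its boundary upper limits outside a polar set holds throughout the
domain. Here the exceptional set is $\{\infty\}$. Hence
$\Psi\le O(\log L)-\gamma L$ on $\mathcal D$ as well.

Since $U\le0$ on $\mathbb R$, we obtain $\sup_{\mathbb R}|G|\preceq e^{-\gamma L}$. By
\eqref{eq:Ftail}, $\sup_{\mathbb R}|\widehat F|$ is then exponentially small in $L$.
This contradicts \eqref{eq:Flarge}.
\end{proof}

\begin{remark}\label{rem:price}
Define the best exponent available over the range $[L,RL]$ by
\[
\kappa^*(R,\delta)=\limsup_{L\to\infty}\ \sup_{(a_j)}\ \min_{L\le\ell\le\lceil RL\rceil}
\frac{-\log\varepsilon(q_\ell;\delta)}{\ell\delta}.
\]
For $\delta\le D/(24R)$, Theorems~\ref{thm:new} and \ref{thm:lower} and the continuity
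of $\kappa$ give
\[
\kappa(R)\le\kappa^*(R,\delta)\le\Bigl(1+\frac{24R\delta}D\Bigr)\kappa(R).
\]
Padding a best polynomial of degree $L$ with zero coefficients gives only the exponent
$1/R$ for narrow gaps. By contrast, $\kappa(R)\sim\pi/(2\log R)$ as $R\to\infty$. The
ratio of maximal to initial degree in \cite{XNLZ} is about $2.5$, and
$\kappa(2.5)\approx0.605$. Further values are $\kappa(10)\approx0.393$ and
$\kappa(100)\approx0.249$. The loss relative to $\kappa(1)=1$ is the cost of keeping
one table. It can be avoided by designing a new filter whenever the degree changes.
\end{remark}

\subsection{Accuracy of the spectral projector}

The pointwise estimates sharpen the projector bound of \cite[Theorem 3.5]{XNLZ}, which
is of first order in the degree.

\begin{theorem}\label{thm:proj}
Let $P$ be the spectral projector of $A$ for $[a,b]$, and suppose that
$d(\arccos\lambda_j)\ge\delta>0$ for all $j$. Let $P^{(i)}$ be the matrix polynomial
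associated with a filter of degree $\ell=k^{(i)}\le k$.
\begin{enumerate}
\item[(i)] For $g^m_{\ell,k}$, we have $\|P-P^{(i)}\|_2\le C_m\Phi(\delta)$.
\item[(ii)] For $g^m_{k,k}$ with $k\ge2$ and $m=(k+1)\delta/\pi\ge1$, we have
$\|P-P^{(i)}\|_2\le4e^{-(k+1)\delta/2}$.
\item[(iii)] For $g^W_\ell$ with $\ell\ge L$ and $\kappa L\delta\ge1$, we have
$\|P-P^{(i)}\|_2\le6\exp(2\sqrt{k\delta}-\kappa\ell\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any filter $q$, the spectral theorem gives
\[
\|P-P^{(i)}\|_2=\max_j|(g-q)(\arccos\lambda_j)|\le\varepsilon(q;\delta).
\]
Apply Theorem~\ref{thm:order}, \eqref{eq:tuned} and Theorem~\ref{thm:new}.
\end{proof}

For subspace iteration, $\delta$ need not be a spectral gap. Suppose that $V_p$
contains every eigenvector whose angle $\arccos\lambda_j$ lies in
$(\beta-\delta,\alpha+\delta)$, and that $V_p^*\hat V^{(0)}$ is invertible. Let $v$ be
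one of its columns with angle in $[\beta+\delta,\alpha-\delta]$. Then
Lemma~\ref{lem:fsi} applies with $\varepsilon_j$ equal to the right side of
\eqref{eq:expbound} at $\ell=k^{(j)}$, provided that this is less than $1$. For every
choice of degrees $k^{(j)}\in[L,k]$, the filters $g^W_{k^{(j)}}$ therefore give
\[
\dist(v,\mathcal V^{(i)})\le\|Z\|_2
\exp\Bigl(-\bigl(\kappa(R)-o(1)\bigr)\,\delta\sum_{j=1}^ik^{(j)}\Bigr),
\]
where $o(1)\to0$ as $L\delta\to\infty$ with $R=k/L$ fixed. The exponent depends only
on the total number of products with $A$ per vector in the filtering steps, however
the adaptive rule distributes them. To cover all eigenvalues in a target interval, one
expands the step function of that interval widened by the angle $\delta$ on each side.

\section{Conclusions}\label{sec:concl}

We have determined the exact order of the error of the truncated Lanczos-damped filter
of \cite{XNLZ}, for each fixed $m$ and for $1/\ell\le\delta\le D/C_m$. We have also
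constructed a single table of damping factors whose truncations are exponentially
accurate over a prescribed range of degrees. Its exponent \eqref{eq:kappa} is the best
possible in the limit of high degree and narrow gaps.

The new table needs $L$ and $\delta$ in advance, and we have not optimized the factor
$e^{2\sqrt{k\delta}}$ in \eqref{eq:expbound}. The results are theoretical, and we make
no claim about running times at the moderate degrees used in \cite{XNLZ}. It remains
open to find the sharp subexponential factor, and the exact value of
$\kappa^*(R,\delta)$ for $R>1$ when $\delta$ is comparable to $D$.

\end{document}
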